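# LEAST SQUARES AND MODEL SELECTION WITHOUT MIXING: POLYNOMIALS VERSUS WAVELETS

Claude

*Autonomous unpublished manuscript*

We ask which of the usual models for penalized least squares remain usable when each design point may depend arbitrarily on the past. For piecewise and trigonometric polynomials of degree at least one, we determine the worst-case variance term up to universal constants, for every dimension $D\le n$ and every error law with finite variance $\sigma^2$. For Gaussian errors it is $\sigma^2(D/n)\ln(en/D)$. A penalty of this size yields an oracle inequality with no mixing, stationarity or density assumption. For Daubechies wavelets of any order other than Haar, the worst-case variance term is exactly $\sigma^2$: a space of fixed dimension can be made to fit almost all of the noise. The positive results come from an exponential inequality over all holomorphic functions that take no value more than $d$ times.

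*AMS subject classifications.* Primary 62G08; secondary 60G42, 30C55, 42C40.

*Key words and phrases.* Least squares, model selection, predictable design, self-normalized martingales, multivalent functions, wavelets.

## 1. Introduction

Suppose that $n$ pairs $(X_i,Y_i)$ are observed from the model

$$Y_i=f(X_i)+\varepsilon_i,\tag{1.1}$$

where the errors are i.i.d. and centered, with variance $\sigma^2$. Each error is independent of the current design point and of the past, but it may influence later design points. This happens in autoregression, in feedback control and in sequential experiments.

Let $\hat f_S$ be the least-squares estimator on a linear space $S$ of dimension $D$, and write $\|g\|_n^2=n^{-1}\sum_i g^2(X_i)$. If $f\in S$, then $\|\hat f_S-f\|_n^2=Z(S)/n$, where

$$Z(S)=\sup_{g\in S}\frac{\big(\sum_i\varepsilon_i g(X_i)\big)^2}{\sum_i g^2(X_i)},\qquad 0/0=0.\tag{1.2}$$

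For a design independent of the errors, $\mathbb E Z(S)\le\sigma^2D$. This is the basis of Mallows' $C_p$.

Baraud, Comte and Viennet (2001a) showed that a penalty of order $\sigma^2D/n$ still works for dependent data. They assume a stationary, sufficiently β-mixing process, a design density bounded above and below and, for the quadratic risk, an error moment of order $p>6$. Their examples are piecewise polynomials, trigonometric polynomials, wavelets and additive models, and all four receive the same penalty.

Our question is whether these four families remain interchangeable once the assumptions on the design are removed. We therefore study

$$R_n(S)=\sup\ \mathbb E Z(S)/n,$$

where the error law is fixed and the supremum is over all designs as above. Always $R_n(S)\le\sigma^2$. For Gaussian errors the answer is as follows.

| Model | $R_n(S)$ |
|---|---|
| Piecewise or trigonometric polynomials of any degree $\ge1$ | $\asymp\sigma^2(D/n)\ln(en/D)$ |
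| Daubechies wavelets of any order $\ge 2$ | $=\sigma^2$ |
| Additive models in two or more variables, of degree $\ge 1$ | $=\sigma^2$ |

The first line, its extension to every error law and the resulting oracle inequality are our main contribution. The second line shows that polynomials and wavelets, which approximate smooth functions equally well, behave in opposite ways here.

The statistic (1.2) has been studied at length. Lai and Wei (1982) bounded it asymptotically by the logarithm of the largest eigenvalue of the Gram matrix, and exhibited a logarithmic loss for a fitted line. The inequalities of de la Peña, Klass and Lai (2004) and of Abbasi-Yadkori, Pál and Szepesvári (2011) are nonasymptotic, but they regularize the Gram matrix. Lower bounds of order $D\ln n$ for general covariates appear in Khamaru et al. (2021) and Lattimore (2023).

The closest work is Chen, Qian, Rakhlin and Zhivotovskiy (2026). For bounded errors and unrestricted covariates in $\mathbb R^D$, they prove that the worst-case expectation of (1.2) has order $\ln n$ if $D=1$ and order $n$ if $D\ge2$. The third line of the table is essentially their second result. Their positive results for $D\ge2$ require bounded conditional densities for the covariates. We impose nothing on the design, and obtain the optimal order in every dimension from the structure of the model.

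As for model selection, Baraud, Comte and Viennet (2001b) treat sub-Gaussian errors, but still rely on comparing empirical and population norms. Aubert, Lehéricy and Reynaud-Bouret (2024) prove oracle inequalities for penalized likelihood with nonstationary data. Their setting is much more general than regression. However, their parameter sets are bounded, and their penalty is at least of order $D\ln^2(n)/n$ and grows with the diameter of the model. Here neither $f$ nor the models are bounded.

Our proof has an analytic part and a combinatorial part. The first counts the intervals on which a $d$-valent function has a well-behaved Taylor expansion. It uses the length–area method (Hayman (1994)), in the spirit of the oscillation counts of Rochberg and Semmes (1989). The second describes these intervals by a short message that can be decoded as the design unfolds. Indexing predictors by their update times is an idea from online learning; see Ben-David, Pál and Shalev-Shwartz (2009) and Rakhlin, Sridharan and Tewari (2015).

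Section 2 sets out the procedure and the assumptions, and Section 3 treats the four families. The main inequality is stated in Section 4 and extended to errors with finite variance in Section 5. Sections 6 to 8 contain the proofs. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

## 2. The procedure and the assumptions

Except in Section 3.3, the $X_i$ are real, we estimate $f$ on $A=[0,1]$, and all functions in the models vanish outside $A$. Given linear spaces $S_m$ of dimensions $D_m$, let $\hat m$ minimize

$$\frac1n\sum_{i=1}^n\big(Y_i-\hat f_{S_m}(X_i)\big)^2+\mathrm{pen}(m),$$

and set $\tilde f=\hat f_{S_{\hat m}}$.

Let $\Delta=\{z\in\mathbb C:|z|<5\}$. Denote by $\mathcal A_d$ the set of holomorphic functions on $\Delta$, real on the real axis, that are either constant or take each complex value at most $d$ times. Fix a finite Borel partition of $A$ into cells $I$, and integers $d_I\ge1$. Consider the functions that vanish outside $A$ and agree on each cell $I$ with an element of $\mathcal A_{d_I}$. We call this set a *class of valence* $d=\sum_I d_I$.

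We use three assumptions.

$(\mathbf H_\varepsilon)$ The $\varepsilon_i$ are i.i.d. and centered, with variance $\sigma^2<\infty$.

$(\mathbf H_{X,\varepsilon})$ For each $i$, $\varepsilon_i$ is independent of $(X_1,\dots,X_i,\varepsilon_1,\dots,\varepsilon_{i-1})$.

$(\mathbf H_S)$ The $S_m$ are distinct and nested, $1\le D_m\le n$, and each $S_m$ lies in a class of valence at most $10D_m$.

The supremum defining $R_n(S)$ runs over all designs satisfying $(\mathbf H_{X,\varepsilon})$. The error law enters through the quantile function $Q(u)=\inf\{t\ge0:\mathbb P(|\varepsilon_1|>t)\le u\}$. For real $N\ge1$, put

$$V_1(N)=N\int_0^{1/N}Q^2(u)\,du,\qquad B(N)=\sup_{1/N\le u\le1}\frac{Q^2(u)}{\ln(e/u)},$$

$$V(N)=V_1(N)+B(N)\ln(eN).\tag{2.1}$$

After enlarging the probability space, we may write $|\varepsilon_i|=Q(U_i)$, where the pairs $(\varepsilon_i,U_i)$ are i.i.d. and $U_i$ is uniform on $[0,1]$.

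**Comments.** The order of $V(N)$ is $\sigma^2\ln(eN)$ for Gaussian errors, $\sigma^2\ln^2(eN)$ for Laplace errors, and $N^{2/p}$ for tails of order $t^{-p}$ with $p>2$. For $1/N\le u\le1$ and $p\ge2$ we have

$$\frac{\ln(eN)}{\ln(e/u)}\le1+\ln(Nu)\le\frac p2(Nu)^{2/p}.\tag{2.2}$$

Hence $V(N)\le p\,(\mathbb E|\varepsilon_1|^p)^{2/p}N^{2/p}$. Taking $p=2$ in (2.2) and using $uQ^2(u)\to0$ as $u\to0$, we also see that $V(N)=o(N)$ under $(\mathbf H_\varepsilon)$ alone.

## 3. Examples

Assumption $(\mathbf H_\varepsilon)$ is in force throughout this section.

### 3.1. Piecewise and trigonometric polynomials

We consider two kinds of spaces.

**(P)** Piecewise polynomials of degree less than $r$, with $r\ge2$, on any finite partition of $[0,1]$ into intervals of positive length. A single interval is allowed.

**(T)** Trigonometric polynomials of period one and degree at most $k$, with $k\ge1$.

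**Proposition 1.** *Let $S$ be of type (P) or (T), with dimension $D\le n$. Then*

$$\frac1{66}\,\frac Dn\,V\Big(\frac nD\Big)\le R_n(S)\le C\,\frac Dn\,V\Big(\frac nD\Big).\tag{3.1}$$

*Moreover, there is a universal constant $K$ with the following property. Take any nested collection of such spaces, and let $\mathrm{pen}(m)\ge K(D_m/n)V(n/D_m)$. Then, for every measurable $f$ and every design satisfying $(\mathbf H_{X,\varepsilon})$,*

$$\mathbb E\|f\mathbf 1_A-\tilde f\|_n^2\le\mathbb E\min_m\Big[3\inf_{g\in S_m}\|f\mathbf 1_A-g\|_n^2+5\,\mathrm{pen}(m)\Big].\tag{3.2}$$

The constants do not depend on the degree, the partition or the error law.

The order of the penalty cannot be reduced in general. Suppose that $f=0$ and that one chooses between $\{0\}$, unpenalized, and $S$, with penalty $\pi$. The loss is at least $Z(S)/n-\pi$, so the worst-case risk is at least $R_n(S)-\pi$, although the smaller model has zero risk.

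As an illustration, take dyadic partitions and a function $f$ that is $\alpha$-Hölder on $A$, with unknown $\alpha\le r$. The squared bias is $O(D_m^{-2\alpha})$ for every design. Thus (3.2) gives the rate $(\ln n/n)^{2\alpha/(2\alpha+1)}$ for sub-Gaussian errors. Under a moment of order $p>2$, it gives $n^{-2\alpha\kappa/(2\alpha+\kappa)}$ with $\kappa=1-2/p$.

### 3.2. Wavelets

Say that a function $u$ *oscillates* if $u(y_k)u(y_{k+1})<0$ along some strictly monotone infinite sequence $(y_k)$.

**Proposition 2.** *Let $S$ be a finite-dimensional space of continuous functions on $[0,1]$ that contains the affine functions.*

*(i) If some element of $S$ oscillates, then $R_n(S)=\sigma^2$ for every $n$.*

*(ii) Let $\phi$ be a Daubechies scaling function of order $r\ge2$. If $S$ contains $2r$ consecutive translates $\phi(2^Jx-k)$ supported in $[0,1]$, then some element of $S$ oscillates.*

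This covers the spaces of Cohen, Daubechies and Vial (1993) as soon as $2^J\ge4r$. For a nested collection of these spaces, no selection rule helps. When $f=0$, the loss of every least-squares estimator in the collection is at least that of the smallest space.

Spline spaces, on the other hand, lie in spaces of type (P) and inherit their upper bounds.

### 3.3. Additive models

**Proposition 3.** *Let $S$ be a finite-dimensional space of functions on $[0,1]^k$, with $k\ge2$. Suppose that it contains the constants and two functions $u(x_1)$ and $v(x_2)$, each continuous and nonconstant on some interval. Then $R_n(S)=\sigma^2$ for every $n$.*

This is the two-dimensional obstruction of Chen et al. (2026), stated for an arbitrary error law. It shows that Proposition 1 does not extend to sums of spaces in different variables.

## 4. The main result

Definition (1.2) also makes sense for nonlinear classes. For these, expectations are understood as outer expectations.

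**Theorem 1.** *Let $(\mathcal F_i)$ be a filtration such that $X_i$ is $\mathcal F_{i-1}$-measurable, $\varepsilon_i$ is $\mathcal F_i$-measurable, and, for some $\tau>0$,*

$$\mathbb E[e^{\theta\varepsilon_i}\mid\mathcal F_{i-1}]\le e^{\theta^2\tau^2/2}\quad\text{for all }\theta\in\mathbb R.\tag{4.1}$$

*Then every class $\mathcal A$ of valence $d$ satisfies*

$$\mathbb E\exp\Big(\frac{Z(\mathcal A)}{C\tau^2}\Big)\le\Big(e+\frac nd\Big)^d.\tag{4.2}$$

**Comments.**

1. In polynomial regression with $D\le n$ coefficients, (4.2) gives $n\|\hat f_S-f\|_n^2\le C\tau^2(D\ln(en/D)+y)$ with probability at least $1-e^{-y}$. The Gram matrix may be singular or arbitrarily ill conditioned.

2. The class $\mathcal A_d$ lies in no finite-dimensional space. For Daubechies wavelets, conversely, finite dimension gives no control at all. The bound comes from the valence.

## 5. Errors with finite variance

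**Theorem 2.** *There is a universal constant $K_0$ such that, under $(\mathbf H_\varepsilon)$, $(\mathbf H_{X,\varepsilon})$ and $(\mathbf H_S)$,*

$$\mathbb E Z(S_m)\le3K_0D_mV(n/D_m)\quad\text{for every }m.$$

*Moreover, (3.2) holds whenever $\mathrm{pen}(m)\ge16K_0(D_m/n)V(n/D_m)$ for every $m$.*

**Comments.**

1. To choose the penalty, an upper bound on $V$ suffices, such as the moment bound of Section 2. We have not tried to optimize $K_0$.

2. Histograms satisfy $(\mathbf H_S)$, but the lower bound in (3.1) is not claimed for them.

3. Our lower bounds concern least squares and use designs that depend on $n$. They do not exclude better bounds for particular processes or for other estimators.

## 6. Proofs of the propositions of Section 3

### 6.1. Proof of Proposition 1

A space of type (P) lies in a class of valence $D$. A nonconstant trigonometric polynomial of degree at most $k$ takes each value at most $2k$ times in each strip $\{j\le\operatorname{Re}z<j+1\}$, and ten such strips cover $\Delta$. So $(\mathbf H_S)$ holds, and Theorem 2 gives the upper bounds.

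We turn to the lower bound. There are $J$ points $z_1,\dots,z_J$, interior to the cells and with $D/3\le J\le D/2$, at which values and first derivatives can be prescribed within $S$. Indeed, by Hermite interpolation, one can take $\lfloor r/2\rfloor$ points per cell for (P), and $(D-1)/2$ points for (T). Choose $g_j\in S$ with $g_j(z_l)=0$ and $g_j'(z_l)=\mathbf 1_{j=l}$ for all $l$.

Put $N=n/D$. Allot a stretch of $\lceil N\rceil$ consecutive indices to each $z_j$, which is possible because $J\lceil N\rceil\le n$. Fix an integer $1\le k\le N$, and form $M=\lfloor\lceil N\rceil/k\rfloor$ consecutive blocks of length $k$ in each stretch. For indices in no block, set $X_i=z_1$.

Each block will be declared *good* or not according to its own variables $(\varepsilon_i,U_i)$. Let $\theta>0$ be small. In block $l$ of stretch $j$, set

$$X_i=z_j+\theta^{2M-l}$$

if no earlier block of that stretch was good, and $X_i=z_j$ otherwise. This design satisfies $(\mathbf H_{X,\varepsilon})$.

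Let $\mathcal B_j$ be the first good block of stretch $j$ and $l_j$ its rank, with $\mathcal B_j=\emptyset$ if there is none. These do not depend on $\theta$. If $\mathcal B_j\ne\emptyset$, Taylor's formula gives

$$\theta^{-(2M-l_j)}g_j(X_i)=\mathbf 1_{i\in\mathcal B_j}+O(\theta),\qquad 1\le i\le n.$$

Insert linear combinations of these functions in (1.2) and let $\theta\to0$. By Fatou's lemma,

$$nR_n(S)\ge\frac D3\,\gamma,\qquad\text{where }\gamma=\frac1k\,\mathbb E\Big(\sum_{i\in\mathcal B_1}\varepsilon_i\Big)^2.\tag{6.1}$$

We make two choices. First take $k=1$, and call $\{i\}$ good if $U_i\le1/N$. Then $\gamma\ge(1-e^{-1})V_1(N)\ge V_1(N)/2$.

Next fix $u\in[1/N,1]$. Up to a change of sign, $\mathbb P(\varepsilon_1\ge Q(u))\ge u/2$. Let $k$ be the largest integer with $(4/u)^k\le4N$. Then $1\le k\le4^{k-1}\le N$, and

$$2k\ge k+1>\frac{\ln(4N)}{\ln(4/u)}\ge\frac{\ln(eN)}{2\ln(e/u)}.$$

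Call a block good if all its errors are at least $Q(u)$. Since $M\ge N/(2k)\ge N2^{-k}$, we have $M(u/2)^k\ge1/4$. A good block therefore exists with probability at least $1-e^{-1/4}>1/5$, and

$$\gamma\ge\frac{kQ^2(u)}5\ge\frac{Q^2(u)\ln(eN)}{20\ln(e/u)}.$$

Take the supremum over $u$. Since $\max\{V_1(N)/2,\ B(N)\ln(eN)/20\}\ge V(N)/22$, the lower bound follows from (6.1). □

### 6.2. Proofs of Propositions 2 and 3

Both rest on the following lemma, in which the design records the past errors in the successive digits of one number.

**Lemma 1.** *Suppose that, for each $\delta\in(0,1/2)$, there are $u,v\in S$, Borel maps $\psi_1,\dots,\psi_n$ from $[-1,1]$ into the design space, and numbers $0<a_i\le b_i$ with $b_i\le\delta a_{i+1}$ for $i<n$, such that*

$$u(\psi_i(s))=s\,v(\psi_i(s)),\qquad a_i\le|v(\psi_i(s))|\le b_i$$

*for all $i$ and $s$. Then $R_n(S)=\sigma^2$.*

*Proof.* Fix $t>0$, and put $\bar\varepsilon_i=\varepsilon_i\mathbf 1_{|\varepsilon_i|\le t}$ and $\eta=a_1/(nt)$. Starting from $s_1=0$, define

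$$X_i=\psi_i(s_i),\qquad s_{i+1}=s_i-\eta\bar\varepsilon_i/v(X_i).$$

Each step has size at most $1/n$, so all the $s_i$ lie in $[-1,1]$. This design satisfies $(\mathbf H_{X,\varepsilon})$. The function $g=(u-s_{n+1}v)/\eta$ belongs to $S$, and

$$g(X_i)=\sum_{j\ge i}\bar\varepsilon_j\frac{v(X_i)}{v(X_j)},\qquad\text{so that}\qquad|g(X_i)-\bar\varepsilon_i|\le t\sum_{l\ge1}\delta^l\le2t\delta.$$

Since $Z(S)\ge\sum_i\varepsilon_i^2-\sum_i(\varepsilon_i-g(X_i))^2$, we obtain

$$R_n(S)\ge\sigma^2-2\,\mathbb E[\varepsilon_1^2\mathbf 1_{|\varepsilon_1|>t}]-8t^2\delta^2.$$

Let $\delta\to0$, and then $t\to\infty$. □

*Proof of Proposition 3.* After shifting and rescaling, $u$ and $v$ each take every value of $[-1,1]$ on a compact interval of continuity. Let $\psi_i(s)$ be a point with $v(x_2)=\delta^{n-i}$ and $u(x_1)=s\delta^{n-i}$. Choosing the smallest solutions in these intervals, and setting the other coordinates to zero, makes $\psi_i$ Borel. Lemma 1 applies. □

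*Proof of Proposition 2(i).* Let $u$ oscillate along $y_k\to x_0$. Among the segments with endpoints $y_k$ and $y_{k+1}$, choose $K_n,K_{n-1},\dots,K_1$ in turn so that

$$\max_{K_i}|x-x_0|\le\delta\min_{K_{i+1}}|x-x_0|.$$

Take $v(x)=\beta(x-x_0)$, with $\beta>0$ so small that $|v|<|u|$ at the endpoints of all the $K_i$. On $K_i$, the continuous function $u/v$ takes a value above $1$ and a value below $-1$. Let $\psi_i(s)$ be the smallest point of $K_i$ at which $u/v=s$, and apply Lemma 1. □

*Proof of Proposition 2(ii).* We use the following facts from Daubechies (1992), Chapters 6 and 7. The function $\phi$ is continuous and supported in $[0,2r-1]$. Its integer translates are orthonormal and reproduce the polynomials of degree less than $r$. It satisfies $\phi(x)=\sum_{k=0}^{2r-1}c_k\phi(2x-k)$ with real $c_k$, and $m_0(\xi)=\frac12\sum_kc_ke^{-\mathrm ik\xi}$ satisfies $m_0(0)=1$ and

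$$|m_0(\xi)|^2=\cos^{2r}(\xi/2)\,P(\sin^2(\xi/2)),\qquad P(y)=\sum_{k<r}\binom{r-1+k}{k}y^k.$$

Set $c_k=0$ for all other $k$. Following the matrix method of Daubechies and Lagarias (1992), let $\mathsf T=(c_{2i-j})$ and $\Phi(x)=(\phi(x+i))_i$, with indices in $\{0,\dots,2r-1\}$. Then

$$\Phi(x/2)=\mathsf T\Phi(x),\qquad|x|\le1.$$

On $[-1,1]$, the span of the coordinates of $\Phi$ contains $1,x,\dots,x^{r-1}$. These are eigenfunctions of $g\mapsto g(\cdot/2)$, so $1,\frac12,\dots,2^{1-r}$ are eigenvalues of $\mathsf T$.

We have $\operatorname{tr}\mathsf T=\sum_kc_k=2$. The substitution $(k,l)=(2i-j,2j-i)$ gives

$$\operatorname{tr}\mathsf T^2=\sum_{k\equiv l\ (\mathrm{mod}\ 3)}c_kc_l=\frac43\big(1+2|m_0(2\pi/3)|^2\big)=\frac43\big(1+2\cdot4^{-r}P(3/4)\big).$$

Since $P(3/4)>1$ for $r\ge2$, the other $r$ eigenvalues satisfy

$$\sum\lambda=2^{1-r},\qquad\sum\lambda^2=4^{1-r}\,\frac{1+2P(3/4)}3>\Big(\sum\lambda\Big)^2.$$

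They cannot all be nonnegative real numbers. Hence $a^\top\mathsf T=\lambda a^\top$ for some complex vector $a\ne0$ and some $\lambda\notin[0,\infty)$.

The function $F=a^\top\Phi$ satisfies $F(x/2)=\lambda F(x)$ on $[-1,1]$. We check that it does not vanish identically there. On $\mathbb R$, write $F(2^{-k}x)=\sum_{j\in\mathbb Z}a_j^{(k)}\phi(x+j)$, so that $a_j^{(k+1)}=\sum_ia_i^{(k)}c_{2i-j}$. For $0\le j<2r$, only indices $0\le i<2r$ contribute. Therefore

$$\lambda^ka_j=a_j^{(k)}=\int F(2^{-k}x)\phi(x+j)\,dx,\qquad0\le j<2r.$$

If $F$ vanished on $[-1,1]$, these integrals would vanish for large $k$, forcing $a=0$.

We may thus normalize $F$ so that $F(x_1)=1$ for some $0<|x_1|\le1$. Then $\operatorname{Re}F(2^{-k}x_1)=|\lambda|^k\cos(k\arg\lambda)$ takes both signs infinitely often. A translated and dilated copy of $\operatorname{Re}F$ belongs to $S$ and oscillates. □

## 7. Proof of Theorem 1

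We may take $\tau=1$. We use the standard fact that a variable $\xi$ with $\mathbb Ee^{\theta\xi}\le e^{\theta^2v/2}$ for all $\theta$ satisfies $\mathbb Ee^{\xi^2/(4v)}\le\sqrt2$. Applied conditionally, it gives

$$\mathbb E\exp\Big(\frac14\sum_{i\in T}\varepsilon_i^2\Big)\le2^{|T|/2}\tag{7.1}$$

for each fixed $T\subset\{1,\dots,n\}$. Since $Z(\mathcal A)\le\sum_i\varepsilon_i^2$, this settles the case $d>n$. From now on $d\le n$, and we put

$$N=n/d,\qquad\ell=\ln(eN),\qquad\Lambda=n/\sqrt d.$$

For $q\in\mathcal A_{d'}$, define $w=1+|q|$ and $h=|q'|/w$. The variation of $\ln w$ along a path is at most the integral of $h$ along it. For $x\in[0,1]$, define the local scale

$$\rho(x)=\max\Big\{t\in(0,1]:\ t\max_{|z-x|\le t}h(z)\le1\Big\}.$$

Inclusion of discs shows that $\rho$ is 1-Lipschitz. Moreover,

$$e^{-1}\le\frac{w(z)}{w(x)}\le e\quad\text{and}\quad|q'(z)|\le\frac{e\,w(x)}{\rho(x)}\qquad\text{if }|z-x|\le\rho(x).\tag{7.2}$$

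**Claim 1.** *The set $E=\{x\in[0,1]:w(x)\le e^\ell\}$ has at most $2d'$ components, and*

$$\int_E\frac{dx}{\rho(x)}\le Cd'\ell.$$

*Proof.* The claim is clear if $q$ is constant. Otherwise, unless $E=[0,1]$, each component contains a solution of $q=\pm(e^\ell-1)$. This proves the first assertion.

Let $G=h$ on $\{z\in\Delta:\ln w(z)\le\ell+3\}$, and $G=0$ elsewhere in $\mathbb C$. Since $q$ is at most $d'$-to-one, the change of variables $y=q(z)$ in the area integral gives

$$\int_{\mathbb C}G^2\le d'\int_{1+|y|\le e^{\ell+3}}\frac{dy}{(1+|y|)^2}\le2\pi d'(\ell+3).\tag{7.3}$$

Let $x\in E$ with $\rho=\rho(x)<1$. We show that

$$\int_{|z-x|\le3\rho}G\ge e^{-4}\rho.\tag{7.4}$$

Consider the circles $\Gamma_t=\{|z-x|=t\}$ for $2\rho\le t\le3\rho$.

Suppose first that $w>e^2w(x)$ on the whole of one of these circles. On each ray from $x$, we have $\ln w\le\ln w(x)+1$ at distance $\rho$, and $\ln w$ first reaches $\ln w(x)+2$ before distance $3\rho$. Along that part of the ray $G=h$, and its integral is at least $1$. Polar integration gives (7.4).

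Otherwise, each $\Gamma_t$ contains a point $z_1$ with $w(z_1)\le e^2w(x)$. Since $\rho<1$, there is $z_0$ with $|z_0-x|\le\rho$ and $h(z_0)=1/\rho$. The maximum principle, Cauchy's estimate and (7.2) give

$$\max_{\Gamma_t}|q-q(z_1)|\ge\rho|q'(z_0)|=w(z_0)\ge w(x)/e.$$

Follow $\Gamma_t$ from $z_1$ until $|q-q(z_1)|$ first equals $w(x)/e$. On this arc $w\le e^3w(x)$, so $G=h$, and the integral of $G$ along the arc is at least $e^{-4}$. Integration in $t$ gives (7.4).

Let $\mathcal MG(z)$ be the supremum of the averages of $G$ over discs centered at $z$. Using discs of radius $4\rho$, we deduce from (7.4) that $\mathcal MG(x+\mathrm iy)\ge c/\rho$ for $|y|\le\rho$. Thus

$$\frac1{\rho(x)}\le C\int_{\mathbb R}\mathcal MG(x+\mathrm iy)^2\,dy.$$

Integrate over $\{x\in E:\rho(x)<1\}$. Then apply the Hardy–Littlewood inequality $\|\mathcal MG\|_2\le C\|G\|_2$ (Stein (1970), Chapter I) and (7.3). The points with $\rho(x)=1$ contribute at most $1$. □

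By a *rule with $L$ labels* we mean a Borel map that assigns to $(x_1,\dots,x_n)\in\mathbb R^n$ the triples

$$(j_i,\omega_i,s_i)\in\{1,\dots,L\}\times[0,\infty)\times[-\tfrac12,\tfrac12],\qquad1\le i\le n,$$

where the $i$th triple depends only on $x_1,\dots,x_i$.

**Claim 2.** *There are $L\le Cd\ell$ and a family of at most $e^{Cd\ell}$ rules with $L$ labels that has the following property. Let $x\in\mathbb R^n$ and $q\in\mathcal A$ satisfy $\sum_iq^2(x_i)=\Lambda^2$. Then there exist a rule in the family, a set $T$ with $|T|\le5d$, and real numbers $\alpha_{j,k}$ with $|\alpha_{j,k}|\le e^2$, such that $\omega_i=0$ for $i\in T$ and*

$$\Big|q(x_i)-\omega_i\sum_{k\ge0}\alpha_{j_i,k}s_i^k\Big|\le1,\qquad\omega_i\le e\,(1+|q(x_i)|),\qquad\text{for }i\notin T.\tag{7.5}$$

*Proof.* Each cell $I$ carries its own holomorphic function, and hence its own $w$, $\rho$ and $E$. The cells are handled separately, and we omit them from the notation. A *visit* to a component $U$ of $E$ is an index $i$ with $x_i\in U\cap I$. Put $m(U)=\int_Udx/\rho$. By Claim 1, there are at most $2d$ components over all cells, and $\sum_Um(U)\le Cd\ell$.

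*Step 1: the marked indices.* Let $\delta=e^{-\ell-1}$. The set $T$ consists of indices of three types:

- (a) the indices $i$ with $x_i\in I\setminus E$ for some cell $I$;
- (b) for each $U$, the first visit, whose design point $a$ is called the *anchor* of $U$;
- (c) for each $U$, the first visit with $|x_i-a|>\delta\rho(a)$.

An index of type (a) has $|q(x_i)|>N$. Since $\Lambda^2=dN^2$, there are at most $d$ of them. Hence $|T|\le5d$.

*Step 2: the grids.* At an index of type (c), put $b=|x_i-a|$. For $z\in U$, let $R(z)$ be the element of $b\,2^{\mathbb Z}$ that lies in $(\rho(z)/4,\rho(z)/2]$. Starting from $a$, iterate $z\mapsto z+R(z)$ to the right and $z\mapsto z-R(z)$ to the left, keeping only the points in $U$. We call $a$ and these points the *grid* of $U$.

The intervals $[z-R(z),z+R(z)]$ around the grid points cover $U$. Since $\rho$ is 1-Lipschitz, each step inside $U$ contributes at least $\ln(5/4)>1/5$ to $m(U)$. So the grid has at most $1+5m(U)$ points.

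Define the *level* $\lambda(z)=\lfloor\ln w(z)\rfloor$, which lies in $[0,\ell]$ on $E$. Between neighbouring grid points, the level changes by at most one. The scale $\rho$ is multiplied by a factor in $[1/2,3/2]$ at each step, so $R$ is multiplied by $1/2$, $1$ or $2$.

Finally, write $R(a)=b\,2^{-\nu}$. We have $b>\delta\rho(a)$ and $m(U)\ge\ln(1+b/\rho(a))$. Therefore

$$2\delta\le2^\nu\le4e^{m(U)},\qquad\text{and so}\qquad|\nu|\le C(\ell+m(U)).$$

*Step 3: the message.* For each index of $T$, in chronological order, write down its type. For type (b), add $\lambda(a)$ in unary notation. For type (c), add:

- whether $a$ lies to the left or to the right of $x_i$;
- the integer $\nu$, in signed unary notation;
- the successive increments of $\log_2R$ and of $\lambda$ along both halves of the grid.

With separators, this is a word over a fixed finite alphabet. Its length is at most $Cd+C\sum_U(\ell+m(U))\le L$, for a suitable $L\le Cd\ell$ depending only on $n$ and $d$. The total number of anchors and grid points is also at most $L$. The number of possible pairs consisting of a set $T$ and a word is at most $(eN)^{5d}e^{CL}\le e^{Cd\ell}$.

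*Step 4: the rule attached to a pair.* Read $x_1,x_2,\dots$ in order, and consult the word at the indices of $T$.

At type (b), record $x_i$ as an anchor of its cell, with its level. At type (c), recover $a$ as the nearest recorded anchor of the cell on the indicated side. This is correct because $U$ is an interval containing exactly one anchor of the cell. Then $b=|x_i-a|$ is known, and the word determines the whole grid with its radii and levels. Number the anchors and grid points in order of creation.

If $i\in T$ or $x_i\notin[0,1]$, output $(1,0,0)$. Otherwise, look for a recorded grid point $z$ of the cell with $|x_i-z|\le R(z)$.

- If there is one, take the first. Output its number, $\omega_i=e^{\lambda(z)}$ and $s_i=(x_i-z)/(2R(z))$.
- If there is none, take the nearest recorded anchor $a'$ of the cell, breaking ties by number. Output its number, $\omega_i=e^{\lambda(a')}$ and $s_i=0$.

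If an instruction cannot be carried out, output $(1,0,0)$ from then on. In this way every pair defines a rule on all of $\mathbb R^n$.

*Step 5: verification of (7.5).* Take the pair built from $(x,q)$. There is nothing to check if $x_i\notin[0,1]$.

For a grid point $z$ with number $j$, set

$$\alpha_{j,k}=e^{-\lambda(z)}\,q^{(k)}(z)\,(2R(z))^k/k!.$$

Since $2R(z)\le\rho(z)$, Cauchy's estimate and (7.2) give $|\alpha_{j,k}|\le e^2$. When the rule uses $z$, the expansion in (7.5) is exact, and $\omega_i\le w(z)\le e\,w(x_i)$.

For an anchor $a'$ with number $j$, set $\alpha_{j,0}=e^{-\lambda(a')}q(a')$ and $\alpha_{j,k}=0$ for $k\ge1$. Suppose that the rule uses $a'$ at index $i$. Then $i$ is an unmarked visit to a component whose anchor $a$ is recorded and whose grid is not. Consequently

$$|x_i-a'|\le|x_i-a|\le\delta\rho(a).$$

The segment from $x_i$ to $a'$ stays within $\rho(a)$ of $a$, so (7.2) gives $|q(x_i)-q(a')|\le e\delta w(a)\le1$. Also $\omega_i\le w(a')\le2w(x_i)$. □

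*End of the proof of Theorem 1.* Since $\Lambda^2\ge n$, the rule provided by Claim 2 satisfies $\sum_i\omega_i^2\le4e^2\Lambda^2$. Modify every rule by setting its weights to zero from the first index at which this bound would be exceeded. Claim 2 remains true.

Apply the rules to $(X_1,\dots,X_n)$, and define

$$W_k=\max_{\text{rules}}\ \max_{\eta\in\{-1,1\}^L}\ \frac1\Lambda\sum_i\eta_{j_i}\omega_i(2s_i)^k\varepsilon_i,\qquad W^2=\max_{|T|\le5d}\sum_{i\in T}\varepsilon_i^2.$$

For a fixed rule and a fixed $\eta$, the coefficient of $\varepsilon_i$ is $\mathcal F_{i-1}$-measurable, and the squared coefficients add up to at most $4e^2$. By (4.1), the sum is sub-Gaussian with $v=4e^2$. Bounding the maxima by sums, and using (7.1) for $W$, we get

$$\mathbb Ee^{cW_k^2}\le e^{Cd\ell}\quad\text{for all }k\ge0,\qquad\mathbb Ee^{cW^2}\le e^{Cd\ell}.\tag{7.6}$$

The average of all the $|\varepsilon_i|$ is at most the average of the $d$ largest ones. Hence $\Lambda^{-1}\sum_i|\varepsilon_i|\le W$.

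The class $\mathcal A$ is a cone, so in (1.2) we may restrict to functions with $\sum_iq^2(X_i)=\Lambda^2$. Use the Cauchy–Schwarz inequality on $T$, and (7.5) outside $T$. This gives

$$Z(\mathcal A)^{1/2}\le2W+e^2\sum_{k\ge0}2^{-k}W_k.$$

By (7.6) and the convexity of $t\mapsto e^{ct^2}$, we have $\mathbb Ee^{cZ(\mathcal A)}\le e^{Cd\ell}$. Since $\ell\le2\ln(e+N)$, Jensen's inequality yields (4.2). □

## 8. Proof of Theorem 2

Put $\Xi=\max_m\big(Z(S_m)-K_0D_mV(n/D_m)\big)_+$.

**Step 1.** *If $K_0$ is large enough, then $\mathbb E\Xi\le K_0V(n)$.*

Fix $m$, and write $D=D_m$ and $N=n/D$. Let

$$\xi_i=\varepsilon_i\mathbf 1_{|\varepsilon_i|\le Q(1/N)},\qquad\zeta_i=\varepsilon_i-\xi_i,\qquad\mu=\mathbb E\xi_1=-\mathbb E\zeta_1.$$

Let $Z'_m$ be the statistic (1.2) for $S_m$ and the errors $\xi_i-\mu$. Then

$$Z(S_m)\le3Z'_m+3n\mu^2+3\sum_i\zeta_i^2.\tag{8.1}$$

If $\zeta_i\ne0$, then $U_i<1/N$. Hence $n\mu^2\le n\,\mathbb E\zeta_1^2\le DV_1(N)$.

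Next, $\xi_i^2\le B(N)\ln(e/U_i)$. If $B(N)=0$, then $Z'_m=0$. Otherwise $\mathbb Ee^{\xi_i^2/(2B(N))}\le2\sqrt e$, so $\xi_i-\mu$ is sub-Gaussian with $\tau^2=CB(N)$ (Vershynin (2018), Proposition 2.5.2 and Lemma 2.6.8). Theorem 1 and $(\mathbf H_S)$ give

$$\mathbb P\big(Z'_m>CB(N)(D\ln(eN)+y)\big)\le e^{-y},\qquad y\ge0.$$

Integrate over $y\ge D$, and use $B(N)\le B(n)\le V(n)$. We find

$$\mathbb E\big(Z'_m-CDV(N)\big)_+\le CV(n)e^{-D}.\tag{8.2}$$

The dimensions are distinct, so these bounds add up over $m$ to at most $CV(n)$.

It remains to bound the last term of (8.1) for all $m$ at once. Define

$$n_k=\#\{i:k\le nU_i<k+1\},\qquad H=\max_{0\le k<n}\sum_{l=1}^k(n_l-2),\qquad G_0=\sum_iQ^2(U_i)\mathbf 1_{U_i<1/n}.$$

Then $\mathbb EG_0=V_1(n)$. The sum $n_1+\dots+n_k$ is binomial with mean $k$, so $\mathbb Ee^H\le\sum_{k\ge0}e^{-(3-e)k}\le C$. Since $Q$ is nonincreasing, summation by parts gives

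$$\sum_i\zeta_i^2\le G_0+\sum_{k=1}^{D-1}Q^2(k/n)\,n_k\le G_0+Q^2(1/n)H+2DV_1(N).$$

The variable $G_0+Q^2(1/n)H$ does not depend on $m$. Its mean is at most $CV_1(n)$, because $Q^2(1/n)\le V_1(n)$. Together with (8.1) and (8.2), this proves Step 1.

**Step 2.** *For $1\le D\le n$, we have $V(n)\le2DV(n/D)$.*

Write $N=n/D$. Clearly $V_1(n)\le DV_1(N)$. For $1/n\le u\le1/N$, inequality (2.2) with $p=2$ gives

$$Q^2(u)\frac{\ln(en)}{\ln(e/u)}\le nuQ^2(u)\le DV_1(N).$$

For $u\ge1/N$, the left-hand side is at most $B(N)\ln(en)\le DB(N)\ln(eN)$. This proves Step 2. Steps 1 and 2 give the first assertion of the theorem.

**Step 3.** *Proof of (3.2).*

Write $f_A=f\mathbf 1_A$. For any $m$ and any $g\in S_m$, the definition of $\tilde f$ gives

$$\|f_A-\tilde f\|_n^2\le\|f_A-g\|_n^2+\frac2n\sum_i\varepsilon_i(\tilde f-g)(X_i)+\mathrm{pen}(m)-\mathrm{pen}(\hat m).$$

The function $\tilde f-g$ belongs to the larger of $S_m$ and $S_{\hat m}$, which we call $S'$. The term containing the errors is therefore at most

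$$\frac14\|\tilde f-g\|_n^2+\frac{4Z(S')}n\le\frac12\|f_A-\tilde f\|_n^2+\frac12\|f_A-g\|_n^2+\mathrm{pen}(m)+\mathrm{pen}(\hat m)+\frac{4\Xi}n.$$

Hence, simultaneously for all $m$ and $g$,

$$\|f_A-\tilde f\|_n^2\le3\|f_A-g\|_n^2+4\,\mathrm{pen}(m)+8\Xi/n.$$

By Steps 1 and 2, $8\,\mathbb E\Xi/n\le\min_m\mathrm{pen}(m)$. Minimizing over $m$ and $g$ and taking expectations gives (3.2). □
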